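\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\Sym}{Sym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\begin{center}
{\large The Size of the Smallest Solution for Symmetric Q-tensors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
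\end{center}

\begin{abstract}
A tensor $\A$ of order $m$ and dimension $n$ is a Q-tensor if its complementarity problem is solvable for every $\bq\in\R^n$. We call $\A$ boundedly solvable if some solution always satisfies $\|\bu\|^{m-1}\le C\|\bq\|$, with $C$ independent of $\bq$. All Q-matrices have this property, and so do all Q-tensors that are ${\rm R}_0$. We prove that a symmetric Q-tensor of dimension two is boundedly solvable if its real symmetric rank is at most four, and that this fails at rank five for each $m\ge5$. We also determine all pairs $(m,n)$ for which every symmetric Q-tensor is boundedly solvable. For $m,n\ge4$, we construct a symmetric Q-tensor for which a perturbation of size $\delta$ of a fixed vector $\bq$ forces every solution to have norm at least $c\,\delta^{-\gamma}$, where $\gamma>\lfloor m/2\rfloor^{n-4}-1$. Finally, for each $m\ge3$, bounded solvability fails in some dimension even for a symmetric Q-tensor whose generators form an orthonormal basis.
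\end{abstract}

\section{Introduction}
The linear complementarity problem \cite{CPS} with data ${\bf A}\in\R^{n\times n}$ and $\bq\in\R^n$ asks for $\bu\ge\bo$ such that ${\bf A}\bu+\bq$ is nonnegative and orthogonal to $\bu$. The matrix is a Q-matrix if the problem is solvable for every $\bq$, and an ${\rm R}_0$-matrix if $\bq=\bo$ admits only the zero solution. The ${\rm R}_0$-property bounds \emph{all} solutions in terms of $\|\bq\|$. A Q-matrix need not be ${\rm R}_0$ \cite{JP,MPR}. Nevertheless, for a Q-matrix \emph{some} solution always has norm at most $C\|\bq\|$.

For a real tensor $\A$ of order $m$ and dimension $n$, the tensor complementarity problem ${\rm TCP}(\A,\bq)$ consists of the conditions
$$\bu\ge\bo,\qquad \A\bu^{m-1}+\bq\ge\bo,\qquad \bu^T(\A\bu^{m-1}+\bq)=0 .$$
Q-tensors and ${\rm R}_0$-tensors are defined as for matrices \cite{SQ}. Sharma and Palpandi \cite{SP} proved that a symmetric Q-tensor is ${\rm R}_0$ if it has rank one, or if its dimension and symmetric rank both equal two. They asked what happens at higher symmetric rank.

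We study how far their theorem extends if its conclusion is weakened to the bound that holds for all Q-matrices. Call a Q-tensor \emph{boundedly solvable} if there is a constant $C$ such that every ${\rm TCP}(\A,\bq)$ has a solution with $\|\bu\|^{m-1}\le C\|\bq\|$. This is an open mapping property at the origin, and the analogous property is known to fail for surjective bilinear maps \cite{Hor}.

The closest earlier work that we know is Example 3.1 of Huang, Suo and Wang \cite{HSW}. They show that the nonsymmetric tensor with $\A\bu^3=(u_1u_2^2,\ u_2^3-u_1^2u_2)$ is Q but not ${\rm R}_0$. Their equations also give $u_1^3\ge1/\delta$ for $\bq=(-\delta,1)$, so this tensor is not boundedly solvable. However, symmetry is exactly what removes the counterexamples in \cite{SP}, and we know of no earlier result on this question for symmetric tensors outside the class ${\rm R}_0$. We prove the following.
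\begin{enumerate}
\item[(i)] A symmetric Q-tensor of dimension two and real symmetric rank at most four is boundedly solvable. Rank five gives counterexamples in every order $m\ge5$ (Theorem \ref{two}).
\item[(ii)] All symmetric Q-tensors of order $m$ and dimension $n$ are boundedly solvable if and only if $m=2$, $n=1$, or $(m,n)\in\{(3,2),(4,2)\}$ (Theorem \ref{pairs}).
\item[(iii)] For $m,n\ge4$, the smallest solution for a symmetric Q-tensor along a line $\bq+\delta\br$ can grow at least like $\delta^{-\gamma}$ with $\gamma>\lfloor m/2\rfloor^{n-4}-1$ (Theorem \ref{rate}). Such an exponent is always at most $m^{O(n)}$ (Proposition \ref{upper}).
\item[(iv)] Every symmetric tensor is a principal subtensor of one whose generators form an orthonormal basis, and the extension can be chosen to preserve the Q-property and the solution sets (Theorem \ref{ortho}). Hence linear independence of the generators, on which the rank two proof in \cite{SP} rests, does not give bounded solvability in high dimension when $m\ge3$.
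\end{enumerate}

Section 2 fixes notation and recalls two known theorems. Statements (i)--(iv) are proved in Subsections 3.1--3.4, in that order. Section 4 lists the questions that we leave open.

\section{Preliminaries}
Throughout, $m\ge2$. Vectors are written in bold, and inequalities between them are componentwise. We write $\R^n_+$ for the nonnegative orthant, $\be$ for a vector of ones, and $\|\cdot\|$ for the Euclidean norm. For $\A=(a_{i_1\dots i_m})$,
$$(\A\bu^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}u_{i_2}\cdots u_{i_m}.$$
The solution set of ${\rm TCP}(\A,\bq)$ is the closed set $\SOL(\A,\bq)$.

\begin{definition}
For a Q-tensor $\A$, let $\rho_\A(\bq)=\min\{\|\bu\|:\bu\in\SOL(\A,\bq)\}$. We say that $\A$ is \emph{boundedly solvable} if $\rho_\A$ is bounded on the unit sphere.
\end{definition}

Since $\rho_\A(t^{m-1}\bq)=t\rho_\A(\bq)$ for $t>0$, this agrees with the definition in the introduction. The next proposition is standard; compare \cite{CPS,Gow}.

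\begin{proposition}\label{basic}
A Q-tensor is boundedly solvable if it has order two or is an ${\rm R}_0$-tensor.
\end{proposition}
\begin{proof}
For a matrix ${\bf A}$, a solution expresses $\bq$ as a nonnegative combination of a complementary set of columns of $[\,{\bf I}\ \ {-\bf A}\,]$. By Carath\'eodory's theorem, a linearly independent subset of these columns suffices. There are finitely many such subsets, which gives the bound. For the second claim, let $\bu_k\in\SOL(\A,\bq_k)$ with $\bq_k$ bounded and $\|\bu_k\|\to\infty$. Then every limit point of $\bu_k/\|\bu_k\|$ is a nonzero element of $\SOL(\A,\bo)$.
\end{proof}

For an upper bound on $\rho_\A$ we use quantifier elimination in the following form.

\begin{theorem}[{\cite[Theorem 14.16]{BPR}}]\label{QE}
Let $X\subseteq\R^n\times\R^2$ be defined by sign conditions on real polynomials of degree at most $m$. Then the projection of $X$ to $\R^2$ is a Boolean combination of sign conditions on polynomials of degree $m^{O(n)}$, with an absolute implied constant.
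\end{theorem}

\subsection{Symmetric tensors}
Let ${\rm S}(m,n)$ be the space of real symmetric tensors of order $m$ and dimension $n$. Each $\A\in{\rm S}(m,n)$ has a decomposition $\sum_{j=1}^r\mu_j\bw_j^{\otimes m}$ with $\mu_j\in\R$ and \emph{generators} $\bw_j\in\R^n$; see \cite{CGLM}. The least possible $r$ is the (real) symmetric rank $\Sym(\A)$.

We identify $\A$ with the form $f(\bu)=\frac1m\bu^T\A\bu^{m-1}$, so that $\A\bu^{m-1}=\nabla f(\bu)$. Every form of degree $m$ arises in this way, and we write $\SOL(f,\bq)$ for $\SOL(\A,\bq)$. Euler's identity gives
\begin{equation}\label{euler}
mf(\bu)=-\bq^T\bu\qquad\text{for }\bu\in\SOL(f,\bq).
\end{equation}
If $f>0$ on $\R^n_+\setminus\{\bo\}$, then $f(\bu)+\bq^T\bu$ has a minimizer on $\R^n_+$, and so $f$ is a Q-tensor.

For a nonzero binary form $f$, let $\tau(f)$ be the number of its real linear factors, counted with multiplicity. This number has the same parity as $\deg f$. The next result goes back to Sylvester.

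\begin{theorem}[{\cite[Section 3]{Rez}}]\label{sylvester}
Let a real binary form $f$ of degree $k$ be a linear combination of $r$ powers of real linear forms, each with exponent $k$. If $f$ is not a scalar multiple of a single such power, then $\tau(f)\le r$.
\end{theorem}

\section{Main Results}
\subsection{Symmetric tensors of dimension two}
We begin with a family of symmetric Q-tensors that are not boundedly solvable.

\begin{lemma}\label{family}
Let $g$ be a real polynomial of degree $k\le m-2$ with $g(0)>0$ and $g'(0)=0$. Suppose that there is $t_1>0$ such that $g(t_1)<0$, $g'\le0$ on $[0,t_1]$, and $g'>0$ on $(t_1,\infty)$. Then $f(x,y)=x^mg(y/x)$ is a Q-tensor that is not boundedly solvable.
\end{lemma}
\begin{proof}
The gradient of $f$ vanishes when $x=0$. For $x>0$ and $t=y/x$,
$$\nabla f=x^{m-1}\big(mg(t)-tg'(t),\ g'(t)\big).$$
Put $\phi(t)=mg(t)/g'(t)-t$ for $t>t_1$. Then $\phi(t)\to-\infty$ as $t\downarrow t_1$, and $\phi(t)\sim(m/k-1)t$ as $t\to\infty$. So $\phi$ takes every real value.

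If $q_2\ge0$, then $(x,0)$ is a solution when $mg(0)x^{m-1}=\max(-q_1,0)$. If $q_2<0$, choose $t>t_1$ with $\phi(t)=q_1/q_2$ and $x>0$ with $x^{m-1}g'(t)=-q_2$. Then $\nabla f(x,tx)=-\bq$. Thus $f$ is a Q-tensor.

Now let $\bq=(-1,-\delta)$ with $\delta>0$. Any solution has $\partial_yf>0$, so $x>0$ and $t>t_1$. Hence $\nabla f=(1,\delta)$ and $\phi(t)=1/\delta$. As $\delta\to0$, this forces $t$ to be of order $1/\delta$. Therefore $y^{m-1}=\delta t^{m-1}/g'(t)$ is of order $\delta^{-(m-k-1)}$, which tends to infinity.
\end{proof}

\begin{example}
The polynomial $g(t)=1-6t^2+4t^3$ satisfies the hypotheses with $t_1=1$ and $m=5$. So $x^5-6x^3y^2+4x^2y^3$ is a symmetric Q-tensor that is not boundedly solvable.
\end{example}

We next show that every counterexample in dimension two needs many real roots.

\begin{lemma}\label{roots}
Let the binary form $f$ of degree $m$ be a Q-tensor that is not boundedly solvable. Then there is a vector $\bz$ such that $h=\bz^T\nabla f$ is nonzero, $\tau(f)\ge4$ and $\tau(h)\ge4$. Moreover, each of $f$ and $h$ has two nonproportional real linear factors.
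\end{lemma}
\begin{proof}
Choose unit vectors $\bp_k\to\bp$ with $\rho_f(-\bp_k)\to\infty$, and let $\bu_k\in\SOL(f,-\bp_k)$. We pass to subsequences when needed. The solutions with only the $i$th coordinate positive are uniformly bounded unless the $i$th diagonal entry of the tensor is zero, in which case $(\bp_k)_i=0$. Only four unit vectors have a zero coordinate, and $\rho_f$ is finite at each. So we may assume that $\bu_k>\bo$, and then $\nabla f(\bu_k)=\bp_k$.

Let $\bu_k/\|\bu_k\|\to\bz$. Then $\bz\ge\bo$ and $\nabla f(\bz)=\bo$. Take linear coordinates $(l,s)$ with $l(\bz)=0$ and $s(\bz)=1$. Then
$$f=c\,l^js^{m-j}+(\text{terms divisible by }l^{j+1}),\qquad c\ne0,\quad j\ge2.$$
We have $j<m$, since otherwise the unit vectors $\bp_k$ would all be parallel. Put $h=\bz^T\nabla f=\partial_sf$, and note that $l^j$ divides $h$. At the points $\bu_k$,
$$\partial_lf=l^{j-1}s^{m-j}\big(jc+o(1)\big),\qquad h=l^js^{m-j-1}\big((m-j)c+o(1)\big).$$
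Here $l/s\to0$ and $\partial_lf$ is bounded, so $\bp_k^T\bz=h(\bu_k)\to0$. Hence $\bp^T\bz=0$, and we may normalize $l$ by $l(\bu)=\bp^T\bu$. Then $\partial_lf(\bu_k)\to1$. It follows that $l(\bu_k)$ and $\bp_k^T\bz$ have a common sign $\epsilon\in\{+1,-1\}$, which we may take independent of $k$, and that $c\epsilon^{j-1}>0$.

For $\sigma=\pm1$, call $\{\bu\ge\bo:\sigma l(\bu)>0\}$ the side $\sigma$. If it is nonempty, it consists of the positive multiples of $\ba_\sigma+t\bz$, $t\ge0$, where $\ba_\sigma\ge\bo$ lies on a coordinate axis and $l(\ba_\sigma)=\sigma$. Define
$$g_\sigma(t)=\sigma f(\ba_\sigma+t\bz),\qquad\text{so that}\qquad g_\sigma'(t)=\sigma h(\ba_\sigma+t\bz).$$
The leading term of $g_\sigma$ is $c\sigma^{j-1}t^{m-j}$. In particular, the side $\epsilon$ is nonempty and $g_\epsilon(t)\to+\infty$. We make two observations.

(a) \emph{If $g_\sigma(0)>0$ and $h(\ba_\sigma)\ge0$, then $h(\ba_\sigma)=0$ and $\epsilon=+1$.} For large $k$, define the bounded sequence $\lambda_k>0$ by $\lambda_k^{m-1}mf(\ba_\sigma)=\bp_k^T\ba_\sigma$. The vector $\nabla f(\lambda_k\ba_\sigma)-\bp_k$ is orthogonal to $\ba_\sigma$. It is therefore nonnegative exactly when its inner product with $\bz$ is, and this inner product is $\lambda_k^{m-1}h(\ba_\sigma)-\bp_k^T\bz$. If (a) failed, $\lambda_k\ba_\sigma$ would be a bounded sequence of solutions for $-\bp_k$, a contradiction.

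(b) \emph{If $t_0\ge0$, $g_\sigma(t_0)>0$ and $g'_\sigma(t_0)=0$, then $\epsilon\sigma g_\sigma'(t)<0$ for all $t\ge0$ close to $t_0$ and different from it.} Indeed, $\nabla f(\ba_\sigma+t_0\bz)$ is orthogonal to $\bz$, so by Euler's identity it equals $mg_\sigma(t_0)\bp$. Suppose that $\epsilon h(\ba_\sigma+t\bz)>0$ for some $t\ge0$ arbitrarily close to $t_0$. The directions of the nearby gradients then cover an arc that starts at $\bp$ and contains $\bp_k$ for large $k$. These gradients are bounded away from zero, so rescaling gives bounded nonnegative solutions of $\nabla f(\bu)=\bp_k$. This is a contradiction. As $g_\sigma'$ has only finitely many zeros, (b) follows. In particular, $g_\sigma$ has no local extremum with a positive value in $(0,\infty)$.

Since $f$ is a Q-tensor, there is $\bu\in\SOL(f,-\bp)$. Suppose that $l(\bu)=0$. Then $\nabla f(\bu)=\bo$, so $\bp\le\bo$. Hence $\bz$ and $-\bp$ are the two coordinate vectors, and $\epsilon=-1$. This gives $\bp_k<\bo$ and $\rho_f(-\bp_k)=0$ for large $k$, which is false. So $\bu$ is a positive multiple of $\ba_\sigma+t_1\bz$ for some $\sigma$ and $t_1\ge0$. By \eqref{euler}, $g_\sigma(t_1)>0$. Also $g_\sigma'(t_1)=0$. For $t_1>0$ this holds because $\nabla f(\bu)=\bp$. For $t_1=0$ it follows from $\nabla f(\bu)\ge\bp$ and (a). There are two cases.

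(C1): $\sigma=\epsilon$. By (b), $g_\epsilon$ decreases just after $t_1$. As it tends to $+\infty$, it has a local minimum at some $t_2>t_1$, and $g_\epsilon(t_2)\le0$ by (b). So $g_\epsilon$ has at least two real roots counted with multiplicity, and $g_\epsilon'$ vanishes at $t_1$ and $t_2$. Together with the common factor $l^j$ of $f$ and $h$, these roots give the claim.

(C2): $\sigma=-\epsilon$. By (b), $g_\sigma$ increases just after $t_1$ and cannot turn back, so it tends to $+\infty$. Comparing the leading terms of $g_{+1}$ and $g_{-1}$ shows that $j$ is odd, so $j\ge3$. The root $t_1$ of $g_\sigma'$ now gives the claim for $h$. For $f$, it suffices to show that $g_{+1}$ has a real root. Otherwise $g_{+1}$ has a positive minimum on $[0,\infty)$, which by (b) is attained at $0$. Then $h(\ba_{+1})\ge0$, so (a) gives $g_{+1}'(0)=0$ and $\epsilon=+1$. By (b), $g_{+1}$ decreases just after $0$, contradicting minimality.
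\end{proof}

\begin{theorem}\label{two}
\leavevmode
\begin{enumerate}
\item[\rm(i)] If $\A\in{\rm S}(m,2)$ is a Q-tensor and either $\Sym(\A)\le4$ or $m\le4$, then $\A$ is boundedly solvable.
\item[\rm(ii)] For every $m\ge5$ there is a Q-tensor $\A\in{\rm S}(m,2)$ with $\Sym(\A)=5$ that is not boundedly solvable.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Suppose that $\A$ is not boundedly solvable, and take $f$ and $h$ from Lemma \ref{roots}. Then $m-1\ge\tau(h)\ge4$. One of $f$ and $h$ has odd degree, and therefore has at least five real linear factors. Each is a combination of at most $\Sym(\A)$ powers of linear forms, and neither is a multiple of a single power. Theorem \ref{sylvester} gives $\Sym(\A)\ge5$.

(ii) Let $G_0(t)=t^{m-4}(t-1)(t-2)$. This is a linear combination of the second, third and fourth derivatives of $t^m$. Replace these derivatives by the corresponding forward difference quotients with step $\eta>0$. The result $G_\eta$ is monic of degree $m-2$, lies in the span of $(t+i\eta)^m$, $0\le i\le4$, and tends to $G_0$ as $\eta\to0$.

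The polynomial $G_0'$ has one simple root in $(0,1)$, one in $(1,2)$, and all its other complex roots at $0$. Hence, for small $\eta$, the two largest real roots $\alpha<\beta$ of $G_\eta'$ are simple, and $G_\eta(\alpha)>0>G_\eta(\beta)$. Lemma \ref{family} applies to $g(t)=G_\eta(t+\alpha)$. The resulting form is a combination of the five powers $(y+(\alpha+i\eta)x)^m$. By (i), its symmetric rank is exactly five.
\end{proof}

\subsection{Symmetric tensors of higher dimension}
In higher dimension we verify the Q-property by the mountain pass method of Ambrosetti and Rabinowitz \cite{AR}, which Szulkin \cite{Szu} extended to problems with convex constraints. We include a proof of the version that we need.

\begin{lemma}\label{pass}
Let $f$ be a form of degree $m$, let $\ell$ be a linear form, and put $\Phi(\bu)=f(\bu)+\bq^T\bu$. Suppose that
\begin{enumerate}
\item[\rm(i)] $\bq^T\bz\ne0$ for every nonzero $\bz\in\SOL(f,\bo)$;
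\item[\rm(ii)] $f(\bu)>0$ for every nonzero $\bu\ge\bo$ with $\ell(\bu)=0$;
\item[\rm(iii)] $\Phi$ is unbounded below on both $\R^n_+\cap\{\ell>0\}$ and $\R^n_+\cap\{\ell<0\}$.
\end{enumerate}
Then $\SOL(f,\bq)$ is nonempty.
\end{lemma}
\begin{proof}
By (ii), $\Phi$ has a lower bound $\beta$ on $\R^n_+\cap\{\ell=0\}$. By (iii), there are $\ba,\bb\ge\bo$ with $\ell(\ba)<0<\ell(\bb)$ and $\Phi(\ba),\Phi(\bb)<\beta$. Let $M$ be the maximum of $\Phi$ on the segment $[\ba,\bb]$, and let $E=\{\bu\ge\bo:\beta-1\le\Phi(\bu)\le M\}$. For $\bu\ge\bo$, put $R_i(\bu)=\partial_i\Phi(\bu)$ if $u_i>0$, and $R_i(\bu)=\min(\partial_i\Phi(\bu),0)$ if $u_i=0$. Then $\bu\in\SOL(f,\bq-R(\bu))$.

Suppose that $\|R\|>\varepsilon>0$ on $E$. For $\bu\in E$, the unit vector ${\bf d}=-R(\bu)/\|R(\bu)\|$ satisfies ${\bf d}^T\nabla\Phi(\bu)<-\varepsilon$, and $d_i\ge0$ whenever $u_i=0$. The same ${\bf d}$ has both properties at all points near $\bu$. A partition of unity gives a smooth vector field $X$ with $\|X\|\le1$ such that $X_i(\bu)\ge0$ whenever $u_i=0$, $X^T\nabla\Phi\le0$ everywhere, and $X^T\nabla\Phi\le-\varepsilon$ on $E$. Its forward flow preserves $\R^n_+$, and in finite time it carries $[\ba,\bb]$ to a path on which $\Phi<\beta$. The endpoints stay below the level $\beta$ throughout, so they never cross $\{\ell=0\}$. The final path must therefore meet $\{\ell=0\}$, a contradiction.

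So there are $\bu_k\in E$ with $R(\bu_k)\to\bo$. Any limit point of $\bu_k$ lies in $\SOL(f,\bq)$. If there is no limit point, we may assume that $\bu_k/\|\bu_k\|\to\bz\in\SOL(f,\bo)$. By \eqref{euler},
$$(m-1)\bq^T\bu_k=m\Phi(\bu_k)-R(\bu_k)^T\bu_k=o(\|\bu_k\|).$$
Thus $\bq^T\bz=0$, contrary to (i).
\end{proof}

\begin{example}\label{cubic}
The cubic form
$$f(x,w,y)=(x+w)^3+xy^2+w^2y-12xwy$$
is a Q-tensor that is not boundedly solvable. Its partial derivatives are
\begin{gather*}
\partial_xf=3(x+w)^2+y^2-12wy,\qquad \partial_wf=3(x+w)^2+2wy-12xy,\\
\partial_yf=2xy+w^2-12xw .
\end{gather*}
In particular, $\partial_xf-\partial_wf=y(y+12x-14w)$. We first show that
\begin{equation}\label{nopoint}
\begin{gathered}
\text{no point of $\R^3_+$ with $y>0$ satisfies}\\
\partial_xf=\partial_wf\ge0\quad\text{and}\quad\partial_yf=0.
\end{gathered}
\end{equation}
Such a point would have $y=14w-12x$, so $w>0$ and
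$$\partial_yf=w^2+16xw-24x^2,\qquad \partial_xf=31(w-x)(w-5x)-8x^2 .$$
But $\partial_yf<0$ if $w\le x$, $\partial_xf<0$ if $x<w\le5x$, and $\partial_yf>0$ if $w>5x$. This proves \eqref{nopoint}.

By \eqref{euler}, a nonzero element of $\SOL(f,\bo)$ has $y>0$, and hence $\partial_yf=0$. So $x$ and $w$ are both zero or both positive, and \eqref{nopoint} excludes the second possibility. Thus $\SOL(f,\bo)$ lies on the $y$-axis.

Let $\bq\in\R^3$. If $q_3\ge0$, take $y=0$ and $3(x+w)^2=\max(-q_1,-q_2,0)$, with $w=0$ if $q_1\le q_2$ and $x=0$ otherwise. This is a solution. If $q_3<0$, apply Lemma \ref{pass} with $\ell=y-12(x+w)$. On $\R^3_+\cap\{\ell=0\}$ we have $f\ge(x+w)^3$, and $\Phi$ is unbounded below on the rays through $(0,0,1)$ and $(1,1,1)$. So $f$ is a Q-tensor.

Now consider a solution for $\bq=-(1+\delta,1,\delta)$ with $\delta>0$. If $y=0$, then $\partial_wf=\partial_xf>1$, so $w=0$ and $\partial_yf=0<\delta$. Hence $y>0$ and $\partial_yf=\delta$. If $x=0$, then $w^2=\delta$ and $2wy=1-3\delta$, so $y\to\infty$ as $\delta\to0$. If $x>0$, then $\partial_xf-\partial_wf\le\delta=\partial_yf$, that is,
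$$y(y+10x-14w)\le w(w-12x).$$
This forces $x<2w$. So $w>0$ and $\partial_xf-\partial_wf=\delta$, which gives $y+12x-14w>0$.

Suppose that solutions of this last kind have a limit point as $\delta\to0$. At that point $\partial_xf=\partial_wf=1$ and $\partial_yf=0$, so $y=0$ by \eqref{nopoint}. We obtain $w(w-12x)=0$, $x\le2w$ and $14w\le12x$. These conditions give $x=w=0$, contradicting $\partial_xf=1$. Hence all solutions tend to infinity as $\delta\to0$.
\end{example}

For $m\ge4$ we use a different form, which also serves as the starting point of Subsection 3.3. Put $K=m2^m$ and
$$f_0(x,w,v,y)=(x+w)^m+v^m+y^{m-2}\big(Kx(y-x)+w^2-v^2\big).$$
We write $b=x+w+v$.

\begin{lemma}\label{base}
Let $m\ge4$.
\begin{enumerate}
\item[\rm(i)] Every element of $\SOL(f_0,\bo)$ has $b=0$.
\item[\rm(ii)] The form $f_0$ is positive at the nonzero points of $\R^4_+$ with $y=2x$. It is negative at $(2,0,0,1)$ and at $(0,0,1,2)$.
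\item[\rm(iii)] For every $\bq$, some element of $\SOL(f_0,\bq)$ has $y=0$ or $b>0$.
\item[\rm(iv)] For small $\delta>0$, every solution for $\bq=(-2,-1,3^m,-\delta)$ satisfies $y^{m-1}\ge1/(16\delta)$ and $0<b\le5\delta y$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have
\begin{align*}
\partial_xf_0&=m(x+w)^{m-1}+Ky^{m-2}(y-2x),\\
\partial_wf_0&=m(x+w)^{m-1}+2wy^{m-2},\\
\partial_vf_0&=mv^{m-1}-2vy^{m-2},\\
\partial_yf_0&=y^{m-3}\big[Kx\big((m-1)y-(m-2)x\big)+(m-2)(w^2-v^2)\big].
\end{align*}
The third formula shows that $v\le y$ at every solution with $q_3\ge0$. We also use the following implication, valid when $w=0$, $x,y>0$ and $0\le v\le y$:
\begin{equation}\label{key}
\partial_yf_0\ge0\ \text{ and }\ 0\le\partial_xf_0\le2mx^{m-1}\quad\Longrightarrow\quad\partial_yf_0\ge x^{m-1}.
\end{equation}
Indeed, the first hypothesis gives $y\ge x/2$, so $Ky^{m-2}\ge4mx^{m-2}$. The second then gives $|y-2x|\le x/4$. Hence $x\le y\le3x$, and $\partial_yf_0\ge(K/3-m+2)y^{m-1}\ge x^{m-1}$.

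(i) By \eqref{euler}, a nonzero solution has $y>0$, so $\partial_yf_0=0$. The formula for $\partial_wf_0$ gives $w=0$. If $x>0$, then $\partial_xf_0=0$, contradicting \eqref{key}. So $x=0$, and $\partial_yf_0=0$ gives $v=0$.

(ii) If $y=2x>0$, the inequality $v^2y^{m-2}\le v^m+y^m$ gives $f_0\ge(K/4-1)y^m>0$. If $y=0$, then $f_0=(x+w)^m+v^m$. The values at the two given points are $2^m-2K$ and $1-2^{m-2}$.

(iii) On the face $y=0$, the form $f_0$ is positive away from the origin and $\partial_yf_0=0$. So there is a solution with $y=0$ when $q_4\ge0$. When $q_4<0$, parts (i) and (ii) allow us to apply Lemma \ref{pass} with $\ell=y-2x$. The solution has $\partial_yf_0>0$, so $b>0$.

(iv) Since $\partial_yf_0\ge\delta$, we have $y>0$ and $\partial_yf_0=\delta$. If $w=0$, then $mx^{m-1}=\partial_wf_0\ge1$, so $\partial_xf_0=2$, and \eqref{key} gives $\delta\ge1/m$. Thus $w>0$ for small $\delta$, and
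\begin{equation}\label{weq}
m(x+w)^{m-1}+2wy^{m-2}=1 .
\end{equation}
In particular, $x\le1$. From $\partial_xf_0\ge2$ we get $y>2x$ and $Ky^{m-1}\ge1$.

Suppose that $v>0$. Then $2vy^{m-2}>3^m$, which gives $v>w$ by \eqref{weq}, and $y>3$ because $v\le y$. Hence $\partial_xf_0>2$, so $x=0$ and $\partial_yf_0<0$, a contradiction. Therefore $v=0$ and
$$\delta\ge Kxy^{m-2}+w^2y^{m-3}.$$
As $y$ is bounded away from zero, $x$ and $w$ tend to zero with $\delta$, uniformly over all solutions. So \eqref{weq} gives $wy^{m-2}\ge1/4$ for small $\delta$. We conclude that $\delta\ge x/y$ and $\delta\ge w/(4y)\ge1/(16y^{m-1})$, which proves (iv).
\end{proof}

Combining these examples with Theorem \ref{two} settles every order and dimension.

\begin{theorem}\label{pairs}
Every Q-tensor in ${\rm S}(m,n)$ is boundedly solvable if and only if $m=2$, $n=1$, or $(m,n)\in\{(3,2),(4,2)\}$.
\end{theorem}
\begin{proof}
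A Q-tensor of dimension one is a positive number, so it is ${\rm R}_0$. Sufficiency now follows from Proposition \ref{basic} and Theorem \ref{two}(i).

If $f$ is a counterexample in dimension $n$, then $f+u_{n+1}^m$ is one in dimension $n+1$. In view of Theorem \ref{two}(ii) and Example \ref{cubic}, only $(m,n)=(4,3)$ remains. Take $f(x,w,y)=f_0(x,w,0,y)$. Since $\partial_vf_0=0$ when $v=0$, each solution for $f$ extends by $v=0$ to a solution for $f_0$, for any nonnegative value of the new component of $\bq$. So Lemma \ref{base}(i) holds for $f$, and Lemma \ref{base}(iv) holds with $\bq=(-2,-1,-\delta)$. Finally, $f$ is a Q-tensor by the proof of Lemma \ref{base}(iii), with the rays through $(2,0,1)$ and $(0,0,1)$ supplying condition (iii) of Lemma \ref{pass}.
\end{proof}

\subsection{The growth of the smallest solution}
We now append variables that successively raise $y/b$ to a power. Chains of this kind are a familiar source of large \L ojasiewicz exponents; see \cite{Kol}. The difficulty here is to keep the problem solvable for every $\bq$, and for this we use the two separated negative regions in Lemma \ref{base}(ii).

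Let $m\ge4$, $d=\lfloor m/2\rfloor\ge2$ and $\nu=m-2d\in\{0,1\}$. Write $y_0=y$. For $k\ge1$, introduce a variable $y_k$ and define
\begin{gather*}
s_k=b+y_0+\dots+y_{k-1},\qquad r_k=y_kb^{d-1}-y_{k-1}^d,\\
f_k=f_{k-1}+s_k^\nu r_k^2 .
\end{gather*}
Then $f_k$ is a form of degree $m$ in $k+4$ variables. On the face $b=0$ of the orthant we have $r_i=-y_{i-1}^d\le0$, and direct computation gives
\begin{equation}\label{face}
f_k\ge\sum_{i=0}^{k-1}y_i^m,\qquad \partial_wf_k\le\sum_{i=0}^{k-1}y_i^{m-1},\qquad \partial_{y_k}f_k=0 .
\end{equation}

\begin{lemma}\label{chain}
Let $m\ge4$ and $k\ge0$.
\begin{enumerate}
\item[\rm(i)] Let $\bq\in\R^4$. If an element of $\SOL(f_k,(\bq,\bo))$ has $b>0$, then $r_1=\dots=r_k=0$ and $(x,w,v,y_0)\in\SOL(f_0,\bq)$.
\item[\rm(ii)] The set $\SOL(f_k,\bo)$ lies on the $y_k$-axis.
\item[\rm(iii)] There is a linear form $\ell_k=y_0-2x+\sum_{i=1}^k\varepsilon_iy_i$, with all $\varepsilon_i>0$, such that $f_k$ is positive at the nonzero points of $\R^{k+4}_+\cap\{\ell_k=0\}$ and takes negative values in $\R^{k+4}_+$ on both sides of this hyperplane.
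\item[\rm(iv)] For every $\bq\in\R^{k+4}$, some element of $\SOL(f_k,\bq)$ has $y_k=0$ or $b>0$. In particular, $f_k$ is a Q-tensor.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $k$. The case $k=0$ follows from Lemma \ref{base}, so let $k\ge1$.

(i) We have $\partial_{y_k}f_k=2s_k^\nu b^{d-1}r_k$. Hence $r_k\ge0$ and $y_kr_k=0$. If $y_k=0$, then also $r_k\le0$. So $r_k=0$ in every case, and the gradient of $s_k^\nu r_k^2$ vanishes. The remaining variables therefore solve the problem for $f_{k-1}$, and the induction hypothesis applies.

(ii) By (i) and Lemma \ref{base}(i), a solution has $b=0$. By \eqref{euler} and \eqref{face}, it has $y_0=\dots=y_{k-1}=0$.

(iii) Let $\bu$ denote the first $k+3$ variables, whose sum is $s_k$. On the compact set
$$D=\{\bu\ge\bo:\ s_k=1,\ \ell_{k-1}(\bu)\le0,\ f_{k-1}(\bu)\le0\}$$
the induction hypothesis gives $\ell_{k-1}\le-\kappa$ for some $\kappa>0$. Thus $b\ge x\ge\kappa/2$ on $D$. If $\bu\in D$ and $f_k(\bu,y_k)\le0$, then $r_k^2\le-f_{k-1}(\bu)$, so $y_k\le C$ for a constant $C>0$. Take $0<\varepsilon_k<\kappa/C$.

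Suppose that a nonzero point $(\bu,y_k)\ge\bo$ has $\ell_k=0$ and $f_k\le0$. Then $\bu\ne\bo$, and after scaling $\bu\in D$. This gives $\ell_k\le-\kappa+\varepsilon_kC<0$, a contradiction.

Next, take a point with $f_{k-1}<0$ on each side of $\{\ell_{k-1}=0\}$. Both have $b>0$ by \eqref{face}, so we can extend them to points with $r_k=0$, where $f_k<0$. For sufficiently small $\varepsilon_k$, the extended points lie on opposite sides of $\{\ell_k=0\}$.

(iv) There are two cases.

(C1): The last component of $\bq$ is nonzero. By (ii) and (iii), Lemma \ref{pass} gives a solution. If it has $b=0$, then $\partial_{y_k}f_k=0$, and complementarity forces $y_k=0$.

(C2): The last component of $\bq$ is zero. Take a solution for $f_{k-1}$ with $y_{k-1}=0$ or $b>0$. Put $y_k=y_{k-1}^d/b^{d-1}$ if $b>0$, and $y_k=0$ otherwise. Then $r_k=0$, so we obtain a solution for $f_k$ of the required kind.
\end{proof}

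We can now prove the lower bound.

\begin{theorem}\label{rate}
Let $m\ge4$ and $n\ge4$. There are a Q-tensor $\A\in{\rm S}(m,n)$, vectors $\bq,\br\in\R^n$ and a constant $c>0$ such that, for all sufficiently small $\delta>0$,
$$\rho_\A(\bq+\delta\br)\ge c\,\delta^{-\gamma},\qquad \gamma=\Big\lfloor\frac m2\Big\rfloor^{n-4}-1+\frac1{m-1}.$$
\end{theorem}
\begin{proof}
Let $k=n-4$ and let $\A$ be the tensor of $f_k$, which is a Q-tensor by Lemma \ref{chain}(iv). Take
$$\bq+\delta\br=(-2,-1,3^m,-\delta,0,\dots,0).$$
For $k=0$ the claim is Lemma \ref{base}(iv), so let $k\ge1$ and consider any solution.

If $b=0$, then \eqref{euler} and \eqref{face} give $m\sum_{i<k}y_i^m\le\delta y_0$. Hence $y_i^{m-1}\le\delta$ for all $i<k$, and $\partial_wf_k\le k\delta$. For small $\delta$ this contradicts $\partial_wf_k\ge1$. So $b>0$, and Lemma \ref{chain}(i) gives $y_i/b=(y_{i-1}/b)^d$ for $1\le i\le k$. By Lemma \ref{base}(iv),
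$$y_k=y_0\,(y_0/b)^{d^k-1}\ge(16\delta)^{-1/(m-1)}(5\delta)^{-(d^k-1)},$$
which is the required bound.
\end{proof}

The exponential dependence of $\gamma$ on $n$ is the most that can occur.

\begin{proposition}\label{upper}
For every Q-tensor $\A$ of order $m$ and dimension $n$, and all $\bq,\br\in\R^n$, there is $\Gamma\le m^{O(n)}$ such that $\rho_\A(\bq+\delta\br)=O(\delta^{-\Gamma})$ as $\delta\downarrow0$.
\end{proposition}
\begin{proof}
The set $\{(\delta,T):T\ge\rho_\A(\bq+\delta\br)^2\}$ is the projection of the set defined by $\bu\in\SOL(\A,\bq+\delta\br)$ and $\|\bu\|^2\le T$. By Theorem \ref{QE}, each of its boundary points is a zero of one of finitely many nonzero polynomials $P(\delta,T)$ of degree at most $\Gamma=m^{O(n)}$. Regard $P$ as a polynomial in $T$. For small $\delta>0$ its coefficients are bounded, and its leading coefficient has absolute value at least a constant times $\delta^\Gamma$. By Cauchy's bound, its roots are $O(\delta^{-\Gamma})$.
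\end{proof}

\subsection{Symmetric tensors with orthonormal generators}
The tensors in the rank two theorem of \cite{SP} satisfy $\Sym(\A)=n=2$, and the proof uses the fact that their generators form a basis. We show that in high dimension even an orthonormal basis of generators gives no control over the solutions. The construction uses Naimark's dilation of a tight frame. Its last step adapts the argument for equal rows in \cite{MPR,HSW}.

\begin{theorem}\label{ortho}
Let $\A\in{\rm S}(m,n)$. There are $N>n$, an orthonormal basis $\bw_1,\dots,\bw_N$ of $\R^N$ and nonzero scalars $\mu_j$ such that $\B=\sum_{j=1}^N\mu_j\bw_j^{\otimes m}$ has the following properties.
\begin{enumerate}
\item[\rm(i)] $\A$ is a principal subtensor of $\B$, and $\Sym(\B)=N$.
\item[\rm(ii)] $\SOL(\B,(\bq,\bo))=\SOL(\A,\bq)\times\{\bo\}$ for every $\bq\in\R^n$.
\item[\rm(iii)] $\B$ is a Q-tensor if and only if $\A$ is a Q-tensor.
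\end{enumerate}
\end{theorem}
\begin{proof}
Take a decomposition $\A=\sum\mu_j\bv_j^{\otimes m}$ with all $\mu_j\ne0$. Rescale the generators so that ${\bf P}={\bf I}-\sum\bv_j\bv_j^T-\kappa^2\be\be^T$ is positive definite for some $\kappa>0$. Write ${\bf P}=2\sum_{i=1}^n{\bf c}_i{\bf c}_i^T$, and append each ${\bf c}_i$ to the decomposition twice, with coefficients $1$ and $-1$. Number the resulting generators $\bv_3,\dots,\bv_N$. Put $\bv_1=\kappa_1\be$ and $\bv_2=\kappa_2\be$, where $\kappa_1,\kappa_2>0$ and $\kappa_1^2+\kappa_2^2=\kappa^2$.

Now $\sum_{j=1}^N\bv_j\bv_j^T={\bf I}$, so the matrix with rows $\bv_j^T$ has orthonormal columns. Complete it to an orthogonal matrix with rows $\bw_j^T$. Write $\bw_1=\kappa_1(\be,\ba)$ and $\bw_2=\kappa_2(\be,\bb)$. After an orthogonal change of the last $N-n$ coordinates, $\ba$ is a positive multiple of a vector of ones. Since $\|\ba\|^2=\kappa_1^{-2}-n$ and $\|\bb\|\le\kappa_2^{-1}$, a small choice of $\kappa_1$ ensures that $a_i>|b_i|$ for all $i$. For $\Lambda>0$, define
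$$\B=\Lambda\big[(\be,\ba)^{\otimes m}-(\be,\bb)^{\otimes m}\big]+\sum_{j=3}^N\mu_j\bw_j^{\otimes m}.$$
This has the required form. The entries of the bracket vanish if all indices are at most $n$, and are positive otherwise. So there are $c,C>0$ such that, for all large $\Lambda$, every entry of $\B$ with an index greater than $n$ lies in $[c\Lambda,C\Lambda]$.

(i) The entries with all indices at most $n$ are those of $\A$. The vectors $\B\bw_j^{m-1}=\mu_j\bw_j$ span $\R^N$, and they lie in the span of the generators of any decomposition of $\B$. Hence $\Sym(\B)=N$.

(ii) For $i>n$, the $i$th component of $\B\bz^{m-1}$ is nonnegative when $\bz\ge\bo$, and it is positive if also $z_i>0$. So the conditions with index $i>n$ say exactly that $z_i=0$.

(iii) One direction follows from (ii). Suppose that $\A$ is a Q-tensor, and let $M>0$ bound the absolute values of its entries. Given $(\bq,\br)\in\R^n\times\R^{N-n}$, put $\alpha=\max_i\max(-q_i,0)$ and $\beta=\max_i\max(-r_i,0)$.

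Any $\bu\in\SOL(\A,\bq)$ satisfies $M(\be^T\bu)^{m-1}\ge\alpha$. Hence $(\bu,\bo)$ solves ${\rm TCP}(\B,(\bq,\br))$ if $\beta\le c\Lambda\alpha/M$. The principal subtensor on the last $N-n$ indices is positive, so its problem with data $\br$ has a solution $\bv$, and $C\Lambda(\be^T\bv)^{m-1}\ge\beta$. Hence $(\bo,\bv)$ is a solution if $\alpha\le c\beta/C$. When $\Lambda\ge MC/c^2$, at least one of these two conditions holds.
\end{proof}

Applying Theorem \ref{ortho} to a counterexample from Theorem \ref{pairs} gives the following.

\begin{corollary}
For every $m\ge3$ there are $N$ and a Q-tensor $\B\in{\rm S}(m,N)$, with $\Sym(\B)=N$ and orthonormal generators, that is not boundedly solvable. In particular, $\B$ is not an ${\rm R}_0$-tensor.
\end{corollary}

\section{Conclusion}
We have located the point at which solvability for all $\bq$ stops giving a bound on even one solution of a symmetric tensor complementarity problem. In dimension two this happens at symmetric rank five and at order five. In dimension three and above it happens at order three. For $m\ge4$, the exponent that governs the growth of the smallest solution can be exponential in the dimension.

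Two questions are not settled here. For $m=3$ we prove that the smallest solution can be unbounded, but our lower bound on the exponent needs $m\ge4$. Also, we have not determined the least symmetric rank at which bounded solvability can fail when $n\ge3$.

\begin{thebibliography}{99}
\bibitem{AR} A. Ambrosetti and P. H. Rabinowitz, Dual variational methods in critical point theory and applications, J. Funct. Anal. 14 (1973), 349--381.
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{CGLM} P. Comon, G. Golub, L.-H. Lim and B. Mourrain, Symmetric tensors and symmetric tensor rank, SIAM J. Matrix Anal. Appl. 30 (2008), 1254--1279.
\bibitem{CPS} R. W. Cottle, J.-S. Pang and R. E. Stone, \emph{The Linear Complementarity Problem}, Academic Press, 1992.
\bibitem{Gow} M. S. Gowda, Polynomial complementarity problems, arXiv:1609.05267.
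\bibitem{Hor} C. Horowitz, An elementary counterexample to the open mapping principle for bilinear maps, Proc. Amer. Math. Soc. 53 (1975), 293--294.
\bibitem{HSW} Z.-H. Huang, Y.-Y. Suo and J. Wang, On Q-tensors, arXiv:1509.03088.
\bibitem{JP} M. W. Jeter and W. C. Pye, An example of a nonregular semimonotone Q-matrix, Math. Programming 44 (1989), 351--356.
\bibitem{Kol} J. Koll\'ar, An effective \L ojasiewicz inequality for real polynomials, Period. Math. Hungar. 38 (1999), 213--221.
\bibitem{MPR} G. S. R. Murthy, T. Parthasarathy and G. Ravindran, A copositive Q-matrix which is not ${\rm R}_0$, Math. Programming 61 (1993), 131--135.
\bibitem{Rez} B. Reznick, On the length of binary forms, in \emph{Quadratic and Higher Degree Forms}, Dev. Math. 31, Springer, 2013, 207--232.
\bibitem{SP} S. Sharma and K. Palpandi, A criterion for Q-tensors, arXiv:2304.08119.
\bibitem{SQ} Y. Song and L. Qi, Properties of tensor complementarity problem and some classes of structured tensors, arXiv:1412.0113.
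\bibitem{Szu} A. Szulkin, Minimax principles for lower semicontinuous functions and applications to nonlinear boundary value problems, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 3 (1986), 77--109.
\end{thebibliography}
\end{document}
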